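\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\title{Short Proofs in the Geometric Theory of Ising Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moore, Richey and Martin proved two theorems about zero temperature Ising circuits: (1) a nearest-neighbor classifier whose centroids are the vertices of a parallelepiped is an Ising circuit, and (2) a system of linear constraints on the Hamiltonian rules out false local minima. We prove each theorem in one paragraph, directly from the definitions. Each proof replaces the energy by a function that ranks the relevant states in the same order and whose minima are evident: a squared distance in (1), an affine function in (2). Both theorems lose a hypothesis along the way, and the second yields a bound on the time Glauber dynamics needs to reach the answer.
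\end{abstract}

\section{Introduction}

An Ising machine computes by cooling. Some of its spins are held at an input, the others relax, and the answer is read from the state of least energy. Its designer therefore faces two questions. Which functions can be stored in the ground states of a quadratic energy? And how can the machine be kept from stalling in a local minimum on its way down?

Many combinatorial problems have natural Ising formulations \cite{Lucas}, and once the desired ground states are prescribed, the search for coefficients is a linear program \cite{MMDMR}. Moore, Richey and Martin \cite{MRM} took up both questions by dividing the space of local biases into cells according to the ground state. They connect these cells to Voronoi cells by describing each kind as an intersection of half-spaces and matching the half-spaces. This needs distinct centroids, which they arrange by a perturbation argument given as a sketch. For local minima, they derive a coordinate criterion for local minimality, substitute it into an energy difference, and split the resulting double sums into blocks. We know of no other published proof of their two theorems.

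This paper proves both theorems without any of those steps. The diagonal part of a quadratic form is constant on the hypercube, and the off-diagonal part vanishes on the coordinate axes. Each of these facts gives one result:
\begin{enumerate}
    \item \emph{Nearest-neighbor classifiers are Ising circuits} (Theorem~\ref{thm:nn}; \cite[Theorem 4.9]{MRM}). By the first fact, half the squared distance from the input to a centroid is an Ising energy, up to a term that does not depend on the output. No injectivity assumption is needed.
    \item \emph{Linear constraints remove false minima} (Theorem~\ref{thm:loc} and Corollary~\ref{cor:lp}; \cite[Theorem 5.8 and Corollary 5.9]{MRM}). By the second fact, the energy agrees with an affine function at a given state and all of its neighbors. An affine function has no false minima on the hypercube. We need not assume that the Hamiltonian computes the right function, since the constraints force it to.
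\end{enumerate}

The theorems are due to \cite{MRM}, and the ingredients of our proofs are classical. Expanding a least-squares objective into Ising form is standard, for instance in signal detection \cite{KVJ}, and the same algebra is applied to pairs of centroids in \cite[Lemma 4.7]{MRM}. Our only contribution to the first proof is to see that this expansion suffices by itself. The affine function in the second proof is the tangent plane of the energy. That the gradient detects local minima is well known, and is noted in \cite[Remark 5.7]{MRM}; see also \cite[Lemma 3.3]{BMC}. The second theorem can also be deduced from the formula for the cost of flipping several spins at once, due to Alidaee, Kochenberger and Wang \cite{AKW} and reviewed in \cite{AWSL}. The proof given here needs neither that formula nor the one for a single flip, because it never computes a coefficient. No result from these papers is used below.

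\subsection{Outline}

Section~\ref{sec:circuits} fixes the definitions. The two main theorems are stated and proved in Section~\ref{sec:nn} and Section~\ref{sec:affine}. Section~\ref{sec:glauber}, on which neither theorem depends, treats Glauber dynamics.

\section{Ising Circuits}
\label{sec:circuits}

We keep the notation of \cite{MRM}. In particular $\Sigma=\{-1,1\}$, and $[T,b]$ denotes the affine map $y\mapsto Ty+b$.

\begin{definition}[Hamiltonians]
Let $J$ be a strictly upper-triangular real $m\times m$ matrix. The \emph{residual Hamiltonian} is the polynomial
\begin{align}
    E_J(a,y)=a\cdot y+y^\top Jy,\qquad a,y\in\R^m.
\end{align}
An \emph{Ising Hamiltonian} with $n$ inputs and $m$ outputs is a function $H(x,y)=E_J(A(x),y)$, where $A:\R^n\to\R^m$ is affine. Terms involving $x$ alone are omitted, since energies are only compared at a fixed input.
\end{definition}

\begin{definition}[Circuits]
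A \emph{circuit} $(n,m,f)$ is given by a function $f:\Sigma^n\to\Sigma^m$. A Hamiltonian $H$ \emph{encodes} the circuit if
\begin{align}
    H(x,f(x))<H(x,y)\qquad\text{for all } x\in\Sigma^n,\ y\in\Sigma^m\setminus\{f(x)\}.
\end{align}
The circuit is \emph{feasible} if some Ising Hamiltonian encodes it.
\end{definition}

\section{Affine 1-NN Classifiers as Ising Circuits}
\label{sec:nn}

An affine map $B:\R^m\to\R^n$ assigns to each output state $y$ a centroid $By$. These centroids are the vertices of a parallelepiped, possibly a degenerate one.

\begin{definition}[Voronoi solution]
\label{def:vor}
An affine map $B:\R^m\to\R^n$ is a \emph{Voronoi solution} of $(n,m,f)$ if
\begin{align}
    \|x-Bf(x)\|<\|x-By\|\qquad\text{for all } x\in\Sigma^n,\ y\in\Sigma^m\setminus\{f(x)\}.
\end{align}
A circuit that has a Voronoi solution is \emph{Voronoi feasible}.
\end{definition}

For $B=[T,b]$, write $B^*(x)=T^\top(x-b)$, and let $J_T$ be the strictly upper-triangular part of $T^\top T$.

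\begin{theorem}[Nearest neighbors]
\label{thm:nn}
An affine map $B=[T,b]$ is a Voronoi solution of $(n,m,f)$ if and only if the Ising Hamiltonian
\begin{align}
    H(x,y)=-B^*(x)\cdot y+y^\top J_Ty
\end{align}
encodes $(n,m,f)$. In particular, every Voronoi feasible circuit is feasible.
\begin{proof}
For $y\in\Sigma^m$ we have $y_i^2=1$, so the diagonal of $T^\top T$ contributes only its trace to $\|Ty\|^2$. Hence, for every $x\in\R^n$,
\begin{align}
\label{eq:square}
    \tfrac12\|(x-b)-Ty\|^2=H(x,y)+\tfrac12\|x-b\|^2+\tfrac12\operatorname{tr}(T^\top T).
\end{align}
The last two terms do not depend on $y$. Thus distance and energy put the output states in the same order.
\end{proof}
\end{theorem}

\begin{remark}[Coincident centroids]
Voronoi feasibility is stated twice in \cite[Definition 4.5]{MRM}: once as above, and once as membership of $x$ in the Voronoi cell of $Bf(x)$ for the point set $B(\Sigma^m)$. The two forms agree when $B$ is injective on $\Sigma^m$. Otherwise the form above is the one that must be used. A constant $B$ has a single cell, so it would solve every circuit in the second sense, including the infeasible circuit $\textsf{XOR}$.
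\end{remark}

The same identity describes the decision surfaces of all Ising circuits. Let $\mathcal C_J(y)$ be the set of $a\in\R^m$ for which $y$ is the unique minimizer of $E_J(a,\cdot)$ on $\Sigma^m$. Let $\mathcal V_B(y)$ be the set of points strictly closer to $By$ than to $Bw$ for every $w\in\Sigma^m\setminus\{y\}$.

\begin{corollary}[Decision cells]
If $B=[T,b]$ is injective on $\R^m$, then $-B^*(\mathcal V_B(y))=\mathcal C_{J_T}(y)$ for all $y\in\Sigma^m$. Moreover, every $J$ equals $J_T$ for some invertible $m\times m$ matrix $T$. So the cells $\mathcal C_J(y)$ are always a linear image of the Voronoi cells of the vertices of a parallelepiped.
\begin{proof}
By \eqref{eq:square}, $x\in\mathcal V_B(y)$ if and only if $-B^*(x)\in\mathcal C_{J_T}(y)$. When $T$ is injective, $-B^*$ is surjective, and the first claim follows. For the second we use the diagonal shift of Hammer and Rubin \cite{HR}: for large $\lambda$ the matrix $J+J^\top+\lambda I$ is positive definite, so it equals $T^\top T$ with $T$ invertible.
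\end{proof}
\end{corollary}

\section{Eliminating Local Minima}

\begin{definition}[Local minimum]
Two states in $\Sigma^m$ are \emph{neighbors} if they differ in exactly one spin. A state is a \emph{local minimum} of a function on $\Sigma^m$ if no neighbor has a strictly smaller value.
\end{definition}

\subsection{Affine Comparison}
\label{sec:affine}

\begin{theorem}[Local minima]
\label{thm:loc}
Let $a\in\R^m$ and $z\in\Sigma^m$, and suppose that
\begin{align}
\label{eq:hyp}
    E_J(a,z)-E_J(a,y)<E_J(0,z-y)\qquad\text{for all } y\in\Sigma^m\setminus\{z\}.
\end{align}
Then every $y\neq z$ has a neighbor that is closer to $z$ and has strictly lower energy. In particular, $E_J(a,\cdot)$ has no local minimum other than $z$.
\begin{proof}
Fix $y\neq z$ and put
\begin{align}
\label{eq:L}
    L(w)=E_J(a,w)-E_J(0,w-y).
\end{align}
The quadratic terms cancel, so $L$ is affine. Since $J$ has zero diagonal, $E_J(0,\cdot)$ vanishes on the coordinate axes, so $L$ equals the energy at $y$ and at every neighbor of $y$. The hypothesis now reads $L(z)<L(y)$. For an affine function the effects of flipping different spins add up, so one of the flips leading from $y$ to $z$ lowers $L$ when applied to $y$ alone. That flip lowers the energy.
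\end{proof}
\end{theorem}

\begin{corollary}[The linear program]
\label{cor:lp}
Let $(n,m,f)$ be a circuit, let $H(x,y)=E_J(A(x),y)$, and let $x\in\Sigma^n$. If
\begin{align}
\label{eq:strict}
    H(x,f(x))-H(x,y)<(f(x)-y)^\top J(f(x)-y)\qquad\text{for all } y\in\Sigma^m\setminus\{f(x)\},
\end{align}
then $f(x)$ is the strict global minimum of $H(x,\cdot)$ and its only local minimum. If \eqref{eq:strict} holds for every $x$, then $H$ encodes the circuit. The Hamiltonians with this property are, up to positive scaling, the feasible points of the linear program
\begin{align}
\label{eq:lp}
    \min\|u\|_1\quad\text{s.t.}\quad H(x,y)-H(x,f(x))+(f(x)-y)^\top J(f(x)-y)\ge1\quad\forall x,\ \forall y\ne f(x),
\end{align}
where $u$ is the vector of coefficients of $H$.
\begin{proof}
Apply Theorem~\ref{thm:loc} with $a=A(x)$ and $z=f(x)$. Repeated descent leads from any $y\ne f(x)$ to $f(x)$, so $H(x,f(x))<H(x,y)$. The inequalities \eqref{eq:strict} are finite in number, and are linear and homogeneous in $u$, so scaling makes every slack at least $1$.
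\end{proof}
\end{corollary}

\begin{remark}[Spanning trees]
Draw an arrow from each $y\neq z$ to a neighbor supplied by Theorem~\ref{thm:loc}. The arrows form a spanning tree of the hypercube directed toward $z$, of the kind studied in \cite[Section 5]{MRM}. In this tree every route to the root is a shortest path of the hypercube.
\end{remark}

\begin{remark}
Condition \eqref{eq:hyp} is sufficient but not necessary. For $a=(-1,3)$ and $J_{12}=-2$, the states $(-1,-1)$, $(1,-1)$, $(1,1)$, $(-1,1)$ have energies $-4,-2,0,6$. The only local minimum is $z=(-1,-1)$, yet at $y=(1,1)$ the condition would require $-4<-8$.
\end{remark}

\subsection{Glauber Dynamics}
\label{sec:glauber}

The introduction of \cite{MRM} also asserts, informally, that the resulting circuits converge quickly at low temperature. The function $L$ gives a precise version. Fix an input $x$, and let $\Delta_i(y)$ be the change in $H(x,\cdot)$ caused by flipping spin $i$ of $y$. One step of \emph{Glauber dynamics} at inverse temperature $\beta$ chooses $i\in\{1,\dots,m\}$ uniformly and flips that spin with probability $1/(1+e^{\beta\Delta_i(y)})$.

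\begin{proposition}[Hitting time]
Suppose $H$ satisfies the constraints in \eqref{eq:lp} and $\beta\ge2m$. From any initial state $y_0$, the number $\tau$ of steps needed to reach $f(x)$ satisfies
\begin{align}
    \mathbb E[\tau]\le4m\bigl(H(x,y_0)-H(x,f(x))\bigr)\le8m\|u\|_1.
\end{align}
Once at $f(x)$, the dynamics leaves with probability at most $e^{-\beta}$ per step.
\begin{proof}
Let $z=f(x)$ and $y\ne z$, and define $L$ by \eqref{eq:L} with $a=A(x)$. As in the proof of Theorem~\ref{thm:loc}, and then by \eqref{eq:lp},
\begin{align}
    \sum_{i:\,y_i\ne z_i}\Delta_i(y)=L(z)-L(y)\le-1.
\end{align}
The quantity $\Delta/(1+e^{\beta\Delta})$ is at most $\Delta/2$ for $\Delta\le0$, and at most $\Delta e^{-\beta\Delta}\le1/(e\beta)$ for $\Delta>0$. So the expected change of energy in one step from $y$ is at most
\begin{align}
    \frac1m\left(-\frac12+\frac m{e\beta}\right)\le-\frac1{4m}.
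\end{align}
We finish with the standard additive drift argument (see, e.g., \cite{HY}). The energy never falls below $H(x,z)$, so summing over the first $\min(t,\tau)$ steps gives
\begin{align}
    \mathbb E[\min(t,\tau)]\le4m\bigl(H(x,y_0)-H(x,z)\bigr).
\end{align}
Let $t\to\infty$, and note that $|H|\le\|u\|_1$ on spin states. Finally, when $y$ is a neighbor of $z$ the term involving $J$ in \eqref{eq:lp} vanishes. Thus $\Delta_i(z)\ge1$ for every $i$, which proves the last claim.
\end{proof}
\end{proposition}

The objective of \eqref{eq:lp} therefore controls the running time as well as the size of the couplings. The optimal value of $\|u\|_1$ may be large, and we do not claim a bound polynomial in $m$ alone.

\end{document}
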